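\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\newcommand{\mcL}{\mathcal L}
\newcommand{\bL}{\overline{\mathcal L}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Net}{\mathfrak N}
\newcommand{\tp}{{\rm T}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\bpsi}{\overline\psi}

\begin{document}
\begin{center}
{\Large\bfseries Short Proofs for Subgradient Methods in\\[3pt] Nonsmooth Sample Average Approximation}\\[8pt]
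Claude. Autonomous unpublished manuscript
\end{center}

\begingroup\small
\noindent We give short proofs of the subgradient increment bound of Chen, Fu, Tu, and Zhang and of their theorem on computed solutions in nonsmooth sample average approximation (SAA). The increment bound needs concentration only on a finite net. Monotonicity of the subdifferential then extends it deterministically to all decisions and all subgradients, without truncation or bracketing. For the computed solution, a single potential inequality covers projected subgradient descent and restarted Nesterov acceleration. Every block of updates contracts the distance to the SAA solution, up to a small error, from any feasible point. No entry or containment argument is needed. Both theorems retain their assumptions, rates, and dimension conditions.\par
\endgroup

\section{Introduction}

An SAA objective built from piecewise linear costs is nonsmooth, although its expectation is often smooth. \citet{cftz} showed that subgradient methods with a constant step size benefit from this smoothness. With $n$ scenarios, $O(\log n)$ updates produce a decision whose limiting distribution is that of an exact SAA solution. We give a simpler proof of this result and of the probability bound behind it.

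That bound is their Theorem 3. Let $\mcL(\theta)=n^{-1}\sum_if(Y_i-Z_i^\tp\theta)+b^\tp\theta$ for a convex Lipschitz loss $f$, let $\bL$ be the expected objective, and put $a_n=p\log n/n$. With high probability, all decisions $\theta_1,\theta_2$ in a bounded region of $\R^p$, with subgradients $s_1,s_2$, satisfy
\[
|s_1-s_2-\nabla\bL(\theta_1)+\nabla\bL(\theta_2)|\leq C\{\sqrt{a_n|\theta_1-\theta_2|}+a_n\}.
\]
Their Theorem 4 deduces that two projected methods reach and stay within distance $O(a_n)$ of the SAA solution, and it gives an expansion and a normal limit for their outputs.

On a finite net, the increment bound is an application of Bernstein's inequality. The difficulty is that subgradients jump between net points. The original proof handles the jumps with a second probabilistic argument. It truncates the covariates, estimates the truncated population tail, encloses each scenario subgradient in a bracket, bounds the moments of the brackets, and applies Bernstein's inequality and a union bound to them. We remove this second argument. A subgradient of a convex function is controlled by the subgradients at the surrounding net points (Lemma~\ref{lem:net}), and the bound on the net already shows that these agree up to $O(a_n)$.

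The original proof of Theorem 4 treats each method in stages. It shows that the iterates enter a region of approximate strong convexity, that they remain there, and that they then converge geometrically. We observe that the first update after a restart is a plain projected subgradient step. On a bounded region this step contracts from every starting point, and the usual potential function preserves the gain until the next restart. One calculation therefore covers both methods and all stages (Proposition~\ref{prop:block}). It also permits any restart schedule with bounded block lengths.

The ingredients have precedents. \citet{niemiro} used convexity to extend subgradient approximations from a finite set in deriving Bahadur representations in fixed dimension; see also \citet{bose}. Lemma~\ref{lem:net} is a version of that device for Euclidean nets. We center it at a neighboring \emph{sample} subgradient, which is what makes it apply to all increments at once. \citet{lam} and \citet{ruan} pass from a uniform bound for one subgradient selection to a bound for whole subdifferentials, whereas our input concerns finitely many points. The moment bound for a fixed pair and the final passage to the normal limit follow \citet{cftz}, and we include their proofs.

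The potential inequality is the standard one for the accelerated scheme of \citet{auslender} and \citet{tseng}, with additive errors as in \citet{devolder}. \citet{cftz} also use it, but they discard the negative term on which our argument rests. For objectives with a smooth part and a simple nonsmooth part, \citet{fercoq} proved that restarting at any frequency gives linear convergence under quadratic growth. Our contribution is to combine these ideas so that the bracketing and the staged analysis become unnecessary.

\subsection{Organization and notation}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:method} gives a deterministic convergence bound, and Section~\ref{sec:main} states the two theorems. The Appendix contains all proofs. Apart from elementary convex analysis, they use Bernstein's inequality, the volume bound for nets, and Lyapunov's central limit theorem. No result of \citet{cftz} is assumed.

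We write $|\cdot|$ for the Euclidean norm, $\Ball(\theta,r)$ for a closed ball, and $\Pi_\Theta$ for projection onto $\Theta$. The symbol $\partial\mcL(\theta)$ denotes the whole subdifferential of $\mcL$ on $\R^p$. It contains the vector produced by any selection of scenario subgradients. Constants and step sizes do not depend on $n$ or $p$, and $C$ may change between occurrences. As in \citet{cftz}, we assume $a_n\to0$. Discarding finitely many $n$, we take $n\geq3$ and $1/n\leq a_n\leq1$.

\section{Problem and assumptions}\label{sec:problem}

Given independent copies $(Y_i,Z_i)$ of $(Y,Z)\in\R\times\R^p$ and a deterministic vector $b$, consider
\[
\mcL(\theta)=\frac1n\sum_{i=1}^nf(Y_i-Z_i^\tp\theta)+b^\tp\theta,
\qquad
\bL(\theta)=\E\{\mcL(\theta)-\mcL(\theta_{\rm ref})\},
\]
where $\theta_{\rm ref}$ is a fixed decision. Both functions are defined on all of $\R^p$. A minimizer $\htheta$ of $\mcL$ over the decision region $\Theta$ is called an SAA solution. The following assumptions are those of \citet{cftz}. They make $\bL$ finite without any moment of $Y$.

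\begin{assumption}\label{ass:region}
The set $\Theta$ is convex and contained in $\Ball(0,C_\Theta)$.
\end{assumption}

\begin{assumption}\label{ass:law}
Given $Z$, the response $Y$ has a density $\rho(\cdot\mid Z)\leq C_\rho$. For every unit vector $v$, $\E\exp\{(v^\tp Z/C_Z)^2\}\leq2$.
\end{assumption}

\begin{assumption}\label{ass:loss}
The loss $f:\R\to\R$ is convex and $C_f$-Lipschitz.
\end{assumption}

Let $g$ be the right derivative of $f$, put $h(\theta)=-Zg(Y-Z^\tp\theta)$, and let $h_i(\theta)$ be its value in scenario $i$. Then
\[
G(\theta)=b+\frac1n\sum_{i=1}^nh_i(\theta)\in\partial\mcL(\theta).
\]
The next lemma collects everything we use about the distribution.

\begin{lemma}\label{lem:moments}
Under Assumptions \ref{ass:law} and \ref{ass:loss}, there is a constant $B$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For all $x,y\in\R^p$, unit vectors $v$, and integers $k\geq1$,
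\begin{equation}\label{eq:moments}
\E|v^\tp h(x)|^k\leq k!B^k,\qquad \E|v^\tp\{h(x)-h(y)\}|^k\leq|x-y|\,k!B^k.
\end{equation}
\item The gradient $\nabla\bL=\E G$ exists and is $B$-Lipschitz.
\item If $\rho(\cdot\mid Z)$ has a continuous derivative bounded by a constant, then $\nabla^2\bL$ exists and is Lipschitz in operator norm.
\end{enumerate}
\end{lemma}

\section{Restarted subgradient methods}\label{sec:method}

In this section $\mcL$ is any finite convex function with a minimizer $\htheta$ over a closed convex set $\Theta$. Algorithm~\ref{alg:main} works in blocks of at most $K$ updates. We write $\theta^{(T)}$ for any of the points $x_t,y_t,z_t$ that are current after $T$ updates in total, or for the new restart point if a block has just ended.

\begin{algorithm}[H]
\caption{{\small Projected subgradient method with restarts}}\label{alg:main}
\textbf{Input:} $w=\theta^{(0)}\in\Theta$, step size $\eta$, and maximal block length $K$.
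\begin{algorithmic}[1]
\LOOP
\STATE Choose $1\leq k\leq K$ and weights with $\lambda_0=1$, $\lambda_t\geq1$, and $\lambda_t(\lambda_t-1)\leq\lambda_{t-1}^2$ for $1\leq t<k$.
\STATE Set $x_0=z_0=w$.
\FOR{$t=0,\ldots,k-1$}
\STATE Set $y_t=(1-\lambda_t^{-1})x_t+\lambda_t^{-1}z_t$ and take any $s_t\in\partial\mcL(y_t)$.
\STATE Set $z_{t+1}=\Pi_\Theta(z_t-\eta\lambda_ts_t)$ and $x_{t+1}=(1-\lambda_t^{-1})x_t+\lambda_t^{-1}z_{t+1}$.
\ENDFOR
\STATE Replace $w$ by any point in the convex hull of $z_1,\ldots,z_k$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Both procedures in Theorem 4 of \citet{cftz}, which are specified in their Corollary 10, are instances of Algorithm~\ref{alg:main}. The first is projected subgradient descent, for which $\lambda_t\equiv1$. It runs one entry block, restarts at the average of $z_1,\ldots,z_k$, and continues with blocks of length one. The second uses Nesterov's weights, for which $\lambda_t(\lambda_t-1)=\lambda_{t-1}^2$, and always restarts at $x_k$, a convex combination of $z_1,\ldots,z_k$. It has one block length for entry and another for all later blocks. All these lengths are constants independent of $n$ and $p$.

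For $s\in\partial\mcL(y)$, denote the linearization error by
\[
D(x,y;s)=\mcL(x)-\mcL(y)-\langle s,x-y\rangle\geq0.
\]

\begin{condition}\label{cond:model}
There are $\epsilon\geq0$ and $0<m<1/(2\eta)$ such that, for all $x,y\in\Theta$ and $s\in\partial\mcL(y)$,
\[
D(x,y;s)\leq\frac{|x-y|^2}{2\eta}+\epsilon^2,\qquad D(\htheta,y;s)\geq m|\htheta-y|^2-\epsilon^2.
\]
\end{condition}

The lower bound concerns only segments that end at $\htheta$. When $\Theta$ is bounded, a fixed fraction of each such segment lies near $\htheta$. Curvature near the solution therefore gives this bound on all of $\Theta$.

\begin{proposition}\label{prop:block}
Under Condition \ref{cond:model}, every run of Algorithm \ref{alg:main} satisfies
\[
|\theta^{(T)}-\htheta|^2\leq(1-2\eta m)^{T/K}|\theta^{(0)}-\htheta|^2+\frac{2K^3\epsilon^2}{m},\qquad T\geq1.
\]
\end{proposition}

\section{Subgradient increments and the computed solution}\label{sec:main}

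The following deterministic lemma replaces truncation and bracketing. Its constant does not depend on the dimension.

\begin{lemma}\label{lem:net}
Let $F$ be finite and convex on $\R^p$, let $\delta>0$, and let $\Net$ be a finite set that has a point within distance $\delta$ of each point of $\Ball(\theta,2\delta)$. Choose $G(y)\in\partial F(y)$ for $y\in\Net$. Then, for all $s\in\partial F(\theta)$ and $c\in\R^p$,
\[
|s-c|\leq3\max_{y\in\Net\cap\Ball(\theta,3\delta)}|G(y)-c|.
\]
\end{lemma}

Taking $c$ to be the sample subgradient at a net point next to $\theta$ gives Theorem 3 of \citet{cftz}.

\begin{theorem}\label{thm:increment}
Suppose Assumptions \ref{ass:region}--\ref{ass:loss} hold, and fix $\gamma>0$ and $\theta_0\in\Theta$. There is a constant $C$, depending only on $\gamma,C_\Theta,C_\rho,C_Z,C_f$, such that with probability at least $1-n^{-\gamma p}$,
\begin{align}
|s_1-s_2-\nabla\bL(\theta_1)+\nabla\bL(\theta_2)|&\leq C\{\sqrt{a_n|\theta_1-\theta_2|}+a_n\},\label{eq:increment}\\
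|s_0-\nabla\bL(\theta_0)|&\leq C\sqrt{a_n}\label{eq:pointwise}
\end{align}
for all $\theta_1,\theta_2\in\Theta$ and all $s_j\in\partial\mcL(\theta_j)$, $j=0,1,2$.
\end{theorem}

When $\bL$ has positive curvature at its minimizer, integration of \eqref{eq:increment} along segments gives Condition~\ref{cond:model} with $\epsilon=Ca_n$. The choice $s_1=0$ at an interior SAA solution gives its expansion. These two uses of the bound yield Theorem 4 of \citet{cftz}.

\begin{theorem}\label{thm:computed}
Suppose Assumptions \ref{ass:region}--\ref{ass:loss} hold, $\Theta$ is closed, and $\rho(\cdot\mid Z)$ has a continuous derivative bounded by a constant. Let $\theta^*$ minimize $\bL$ over $\Theta$, with $\Ball(\theta^*,2R)\subseteq\Theta$ and $H=\nabla^2\bL(\theta^*)\succeq m_HI$ for constants $R,m_H>0$. Let $L$ be a Lipschitz constant of $\nabla\bL$ on $\Theta$. Run Algorithm \ref{alg:main} with constants $K$ and $0<\eta<1/L$, and fix $\gamma>0$. There are $c,C>0$ for which the following hold.
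\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item An SAA solution $\htheta$ exists. For sufficiently large $n$, with probability at least $1-n^{-\gamma p}$,
\[
|\theta^{(T)}-\htheta|\leq Ca_n,\qquad \max\{\bL(\htheta),\bL(\theta^{(T)})\}-\bL(\theta^*)\leq Ca_n
\]
simultaneously for all $T\geq c\log n$, all $\theta^{(0)}\in\Theta$, and all choices made in the algorithm.
\item Put $\psi_i=b-Z_ig(Y_i-Z_i^\tp\theta^*)$. Any output $\ttheta=\theta^{(T)}$ with $T\geq c\log n$ has the expansion
\[
\ttheta-\theta^*=-H^{-1}\frac1n\sum_{i=1}^n\psi_i+O_P\{(p/n)^{3/4}\sqrt{\log n}+a_n\}.
\]
Moreover, $\sqrt n\,|\ttheta-\htheta|=o_P(1)$ when $p\log n=o(\sqrt n)$.
\item Let $v_n$ be deterministic unit vectors for which $\sigma_n^2=\operatorname{Var}(v_n^\tp H^{-1}\psi_i)$ is bounded away from zero. If $p=o\{n^{1/3}(\log n)^{-2/3}\}$, then
\[
\frac{\sqrt n\,v_n^\tp(\ttheta-\theta^*)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad
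n\{\bL(\ttheta)-\bL(\htheta)\}=O_P(p^{3/2}\log n/\sqrt n)=o_P(1).
\]
\end{enumerate}
\end{theorem}

The original statement takes $\eta\leq1/(2L_0)$, where $L_0$ is constructed by enlarging a Lipschitz constant of $\nabla\bL$. These step sizes are included in Theorem~\ref{thm:computed}. In parts (ii) and (iii), $\htheta$ and $\ttheta$ are measurable choices.

The proof of Theorem~\ref{thm:increment} uses the scenario costs only through their convexity and \eqref{eq:moments}. A different cost therefore needs no new interpolation argument. We illustrate this with the increment bound in Corollary 3 of \citet{cftz}, which covers two-stage linear programs with fixed recourse.

\begin{corollary}\label{cor:affine}
Under Assumption \ref{ass:region}, replace the scenario cost $f(Y-Z^\tp\theta)$ by $\max_{j\leq J}(\alpha_j+\beta_j^\tp\theta)$, with random coefficients and constant $J$. Suppose each $\beta_j$ satisfies the bound imposed on $Z$ in Assumption \ref{ass:law}. For $j<l$, suppose $\alpha_j-\alpha_l$ has a conditional density given $\beta_j-\beta_l$ that is at most $C_\rho$. Then the conclusions of Theorem \ref{thm:increment} hold, with $C$ also depending on $J$.
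\end{corollary}

\section{Conclusion}

For convex scenario costs, concentration of increments on a finite net already implies the uniform increment bound. On a bounded region, that bound makes each block of projected updates a contraction up to an error of order $a_n$. Together these facts give the accuracy and the sampling distribution of the computed solution.

Like the original theorem, Theorem~\ref{thm:computed} leaves the constants $c$ and $C$ unspecified. Proposition~\ref{prop:block} does not exhibit the better dependence on the condition number that acceleration provides. That comparison, the unprojected and switched procedures, and the results on smoothing and sparsity are separate results of \citet{cftz}, which we do not reprove.

\appendix

\section{Contraction between restarts}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Consider one block, started at $w$. All of its points lie in $\Theta$, where $\Delta=\mcL-\mcL(\htheta)$ is nonnegative. With $\lambda_{-1}=0$, define
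\[
\Phi_t=2\eta\lambda_{t-1}^2\Delta(x_t)+|z_t-\htheta|^2.
\]
Fix $t$, write $\lambda=\lambda_t$, and let $\ell(x)=\Delta(y_t)+\langle s_t,x-y_t\rangle$. This affine function satisfies $\ell\leq\Delta$ and $\ell(\htheta)=-D(\htheta,y_t;s_t)$. Since $x_{t+1}-y_t=(z_{t+1}-z_t)/\lambda$, the upper bound in Condition~\ref{cond:model} gives
\[
2\eta\lambda^2\Delta(x_{t+1})\leq2\eta\lambda(\lambda-1)\ell(x_t)+\big\{2\eta\lambda\ell(z_{t+1})+|z_{t+1}-z_t|^2\big\}+2\eta\lambda^2\epsilon^2.
\]
The first term on the right is at most $2\eta\lambda_{t-1}^2\Delta(x_t)$. The function $z\mapsto2\eta\lambda\ell(z)+|z-z_t|^2$ differs by a constant from $|z-(z_t-\eta\lambda s_t)|^2$, and $z_{t+1}$ minimizes it over $\Theta$. By the projection inequality, the term in braces is at most $2\eta\lambda\ell(\htheta)+|\htheta-z_t|^2-|\htheta-z_{t+1}|^2$. Hence
\begin{equation}\label{eq:potential}
\Phi_{t+1}\leq\Phi_t-2\eta\lambda_tD(\htheta,y_t;s_t)+2\eta\lambda_t^2\epsilon^2.
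\end{equation}

At $t=0$ we have $y_0=w$, and we use the lower bound in Condition~\ref{cond:model}. At later steps we use only $D\geq0$. The inequality $(\lambda_t-1)^2\leq\lambda_{t-1}^2$ gives $\lambda_t\leq t+1\leq K$. Summing \eqref{eq:potential} therefore yields
\[
|z_t-\htheta|^2\leq\Phi_t\leq(1-2\eta m)|w-\htheta|^2+4\eta K^3\epsilon^2,\qquad1\leq t\leq k.
\]
The same bound on the squared distance holds on the convex hull of $z_1,\ldots,z_k$. Since $x_1=z_1$, this hull contains $x_t$ and $y_t$ for $t\geq1$, as well as the next restart point. Update $T$ belongs to a block of index at least $T/K$. Iterating over blocks and summing the geometric series proves the claim.
\end{proof}

\section{The increment bound}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
(i) Since $|t|^k\leq k!e^{t^2}$, every unit $v$ satisfies $\E|v^\tp Z|^k\leq2k!C_Z^k$. Together with $|g|\leq C_f$, this gives the first bound. Monotonicity of $g$ gives $\int|g(t+w)-g(t)|\diff t=|w|\{g(\infty)-g(-\infty)\}\leq2C_f|w|$. Conditioning on $Z$ and then applying H\"older's inequality, we obtain
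\[
\E|v^\tp\{h(x)-h(y)\}|^k\leq(2C_f)^kC_\rho\,\E\big[|v^\tp Z|^k|Z^\tp(x-y)|\big]\leq2C_\rho(2C_f)^k(k+1)!\,C_Z^{k+1}|x-y|.
\]
As $k+1\leq2^k$, both bounds hold with $B=4C_fC_Z\max\{1,2C_\rho C_Z\}$.

(ii) The case $k=1$ shows that $\E G$ is $B$-Lipschitz. Taking expectations in the subgradient inequalities at $x$ and $y$ gives
\[
0\leq\bL(x)-\bL(y)-\langle\E G(y),x-y\rangle\leq\langle\E G(x)-\E G(y),x-y\rangle\leq B|x-y|^2.
\]
Thus $\nabla\bL=\E G$.

(iii) Let $\nu$ be the Stieltjes measure of $g$, whose mass is at most $2C_f$. Then $\E\{g(Y-w)\mid Z\}=g(-\infty)+\int\Prob(Y\geq t+w\mid Z)\,\nu(\mathrm dt)$, and dominated differentiation gives
\[
\nabla^2\bL(\theta)=\E\Big[ZZ^\tp\int\rho(t+Z^\tp\theta\mid Z)\,\nu(\mathrm dt)\Big].
\]
For unit $v$, it follows that $|v^\tp\{\nabla^2\bL(x)-\nabla^2\bL(y)\}v|\leq C\,\E[(v^\tp Z)^2|Z^\tp(x-y)|]\leq C|x-y|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
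Write $s-c=|s-c|u$ with $|u|=1$, and choose $y\in\Net$ within distance $\delta$ of $\theta+2\delta u$. Then $|y-\theta|\leq3\delta$ and $\langle u,y-\theta\rangle\geq\delta$. Monotonicity of $\partial F$ gives
\[
\delta|s-c|\leq\langle s-c,y-\theta\rangle\leq\langle G(y)-c,y-\theta\rangle\leq3\delta|G(y)-c|.\qedhere
\]
\end{proof}

We use two textbook facts. A ball or sphere of radius $r$ in $\R^p$ has a $\delta$-net with at most $(1+2r/\delta)^p$ points \citep[Corollary 4.2.13]{vershynin}. If independent real variables satisfy $\sum_i\E|W_i|^k\leq k!VB^{k-2}/2$ for all integers $k\geq2$, then $\sum_i(W_i-\E W_i)\leq\sqrt{2Vt}+Bt$ with probability at least $1-e^{-t}$ \citep[Theorem 2.10]{blm}.

Suppose i.i.d.\ vectors $X_i\in\R^p$ satisfy $\E|v^\tp X_i|^k\leq d\,k!B^k$ for all unit $v$ and $k\geq2$. Apply the second fact with $V=2ndB^2$ to each $v$ in a $1/2$-net of the unit sphere. Since $|x|\leq2\max_vv^\tp x$ over this net,
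\begin{equation}\label{eq:bernstein}
\Prob\Big\{\Big|\frac1n\sum_{i=1}^n(X_i-\E X_i)\Big|>4B\big(\sqrt{dt/n}+t/n\big)\Big\}\leq5^pe^{-t}.
\end{equation}

\subsection{From the net to all decisions}

\begin{proof}[Proof of Theorem \ref{thm:increment}]
Let $\delta=1/n\leq a_n$, and let $\Net$ be a $\delta$-net of $\Ball(0,C_\Theta+1)$ with at most $n^{Cp}$ points. By \eqref{eq:moments}, inequality \eqref{eq:bernstein} applies to $h_i(x)-h_i(y)$ with $d=|x-y|$ and to $h_i(\theta_0)$ with $d=1$. Take $t=Ap\log n$ with $A$ sufficiently large. By a union bound, with probability at least $1-n^{-\gamma p}$ we have $|G(\theta_0)-\nabla\bL(\theta_0)|\leq C\sqrt{a_n}$ and
\begin{equation}\label{eq:onnet}
|G(x)-G(y)-\nabla\bL(x)+\nabla\bL(y)|\leq C\{\sqrt{a_n|x-y|}+a_n\},\qquad x,y\in\Net.
\end{equation}
The rest of the proof is deterministic.

Let $\theta\in\Theta$ and $s\in\partial\mcL(\theta)$, and choose $x\in\Net$ within distance $\delta$ of $\theta$. Every $y\in\Net\cap\Ball(\theta,3\delta)$ has $|y-x|\leq4a_n$. Since $\nabla\bL$ is Lipschitz, \eqref{eq:onnet} gives $|G(y)-G(x)|\leq Ca_n$. The net covers $\Ball(\theta,2\delta)$, so Lemma~\ref{lem:net} with $c=G(x)$ yields
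\[
|s-G(x)|\leq Ca_n.
\]
Also $|\nabla\bL(\theta)-\nabla\bL(x)|\leq Ba_n$. Replacing $\theta_1,\theta_2$ by such net points $x_1,x_2$, and $s_j$ by $G(x_j)$, therefore changes the left side of \eqref{eq:increment} by at most $Ca_n$. As $|x_1-x_2|\leq|\theta_1-\theta_2|+2a_n$, inequality \eqref{eq:increment} follows from \eqref{eq:onnet}. Its case $\theta_1=\theta_2=\theta_0$ gives $|s_0-G(\theta_0)|\leq Ca_n$, and \eqref{eq:pointwise} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:affine}]
Let $h(\theta)$ be the slope of the first maximizing piece. It suffices to verify \eqref{eq:moments}, whose first bound follows from $|v^\tp h|^k\leq\sum_j|v^\tp\beta_j|^k$. If distinct pieces $j$ and $l$ are selected at $x$ and $y$, then $\alpha_j-\alpha_l$ lies between $-(\beta_j-\beta_l)^\tp x$ and $-(\beta_j-\beta_l)^\tp y$. Hence
\[
\E|v^\tp\{h(x)-h(y)\}|^k\leq C_\rho\sum_{j<l}\E\big[|v^\tp(\beta_j-\beta_l)|^k|(\beta_j-\beta_l)^\tp(x-y)|\big]\leq|x-y|\,k!C^k
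\]
by H\"older's inequality, as in Lemma~\ref{lem:moments}(i).
\end{proof}

\section{The computed solution}

\begin{proof}[Proof of Theorem \ref{thm:computed}]
An SAA solution exists because $\mcL$ is continuous and $\Theta$ is compact. Work on the event of Theorem~\ref{thm:increment} with $\theta_0=\theta^*$, and write $\bpsi=n^{-1}\sum_i\psi_i=G(\theta^*)$. Since $\nabla\bL(\theta^*)=0$, we have $|\bpsi|\leq C\sqrt{a_n}$.

\medskip\noindent\textbf{Step 1. Linearization errors.}
Take distinct $x,y\in\Theta$ and $s\in\partial\mcL(y)$, and put $d=|x-y|$ and $u=(x-y)/d$. The linearization error of $\bL$ is
\[
\overline D=\bL(x)-\bL(y)-\langle\nabla\bL(y),x-y\rangle=\int_0^d(d-t)\,u^\tp\nabla^2\bL(y+tu)u\diff t\leq\frac L2d^2.
\]
By Lemma~\ref{lem:moments}(iii), there is a constant $0<r\leq R$ with $\nabla^2\bL\succeq(m_H/2)I$ on $\Ball(\theta^*,2r)$. If $x$ or $y$ lies in $\Ball(\theta^*,r)$, this bound holds on a part of the segment of length $\min\{d,r\}\geq rd/(2C_\Theta)$. The integrand is nonnegative elsewhere, so
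\[
\overline D\geq\frac{m_H}4\min\{d,r\}^2\geq2md^2,\qquad m=\frac{m_Hr^2}{32C_\Theta^2}.
\]
Here $2m\leq m_H\leq L<1/\eta$. Next, \eqref{eq:increment} and Young's inequality give, for any constant $\zeta>0$,
\begin{align*}
|D(x,y;s)-\overline D|&=\Big|\int_0^d\langle G(y+tu)-s-\nabla\bL(y+tu)+\nabla\bL(y),u\rangle\diff t\Big|\\
&\leq C(\sqrt{a_nd}+a_n)d\leq\zeta d^2+C_\zeta a_n^2.
\end{align*}
With $\zeta=\min\{m,1/(2\eta)-L/2\}$, we conclude that, for all $x,y\in\Theta$,
\begin{equation}\label{eq:models}
\begin{aligned}
D(x,y;s)&\leq|x-y|^2/(2\eta)+Ca_n^2,\\
D(x,y;s)&\geq m|x-y|^2-Ca_n^2\qquad\text{if $x$ or $y$ lies in $\Ball(\theta^*,r)$}.
\end{aligned}
\end{equation}

\noindent\textbf{Step 2. Optimization error.}
Put $e=|\htheta-\theta^*|$. The inequality $\mcL(\htheta)\leq\mcL(\theta^*)$ and \eqref{eq:models} give $me^2-Ca_n^2\leq D(\htheta,\theta^*;\bpsi)\leq|\bpsi|e$. Thus
\begin{equation}\label{eq:local}
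e\leq C(|\bpsi|+a_n)\leq C\sqrt{a_n}.
\end{equation}
For large $n$ we have $e\leq r$, and \eqref{eq:models} gives Condition~\ref{cond:model} with $\epsilon=Ca_n$. Let $c=K/(\eta m)$. For $T\geq c\log n$, Proposition~\ref{prop:block} yields
\[
|\theta^{(T)}-\htheta|^2\leq4C_\Theta^2n^{-2}+Ca_n^2\leq Ca_n^2.
\]
The bound $\bL(\theta)-\bL(\theta^*)\leq L|\theta-\theta^*|^2/2$ and \eqref{eq:local} complete part (i).

\medskip\noindent\textbf{Step 3. The expansion.}
Since $\htheta$ is interior to $\Theta$, we have $0\in\partial\mcL(\htheta)$. Apply \eqref{eq:increment} at $\htheta$ and $\theta^*$ with the subgradients $0$ and $\bpsi$. Together with the Lipschitz property of the Hessian, this gives
\[
|H(\htheta-\theta^*)+\bpsi|\leq C(\sqrt{a_ne}+a_n+e^2).
\]
By \eqref{eq:local} and part (i),
\[
|\ttheta-\theta^*+H^{-1}\bpsi|\leq C\big\{(a_n|\bpsi|)^{1/2}+a_n\big\}.
\]
Stationarity of $\theta^*$ gives $\psi_i=h_i(\theta^*)-\E h(\theta^*)$, so \eqref{eq:moments} implies $\E|\bpsi|^2\leq2B^2p/n$. Hence $|\bpsi|=O_P(\sqrt{p/n})$. Our event has probability tending to one, and the expansion in part (ii) follows. The last claim of part (ii) follows from $\sqrt n\,|\ttheta-\htheta|\leq Cp\log n/\sqrt n$.

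\medskip\noindent\textbf{Step 4. The normal limit.}
The dimension condition states that $\tau_n=p^{3/2}\log n/\sqrt n\to0$. After multiplication by $\sqrt n$, the remainder in part (ii) is $O_P(\sqrt{\tau_n}+\tau_n)=o_P(1)$. The variables $v_n^\tp H^{-1}\psi_i/\sigma_n$ are independent and standardized, and their third absolute moments are bounded by \eqref{eq:moments}. The theorems of Lyapunov and Slutsky give the normal limit. Finally, $|\nabla\bL|\leq L(e+Ca_n)$ on the segment from $\htheta$ to $\ttheta$. Therefore
\[
n|\bL(\ttheta)-\bL(\htheta)|\leq Cna_n(|\bpsi|+a_n)=O_P(\tau_n+\tau_n^2)=O_P(\tau_n).\qedhere
\]
\end{proof}

\end{document}
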